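# In High Dimension, Stable Generation from Noisy or Masked Data Has the Same Threshold as Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

An injective corruption channel determines the clean law even when no individual signal can be restored. We show that this distinction disappears in high dimension when recovery must be stable and error is measured by per-coordinate Wasserstein distance.

Take any law on the ball of radius $\sqrt d$ in $\mathbb R^d$, with Bayes denoising error $\mathsf m(\sigma)$ under Gaussian noise of level $\sigma$. Every law on the ball whose observations are close in total variation lies within squared distance $\mathsf m(\sigma)+o(1)$ of the law of the denoised observation. Conversely, for large $d$, a bounded number of laws match the observations to within $e^{-cd}$, yet every estimate has average squared distance at least $\frac12\mathsf m(\sigma/\sqrt2)-\varepsilon$ from them. If the truth has a Lipschitz generator, so do these laws, with constants independent of $d$.

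We also prove a dimension-free Wasserstein inversion inequality. It implies that exact population EM reaches a constant multiple of the denoising error at a slightly higher noise level, up to any fixed tolerance, in a number of rounds independent of $d$. No coverage or inverse-stability assumption is needed. Analogous two-sided bounds hold, with a logarithmic loss, for random masking of finite-alphabet signals. For both corruptions, the thresholds for stable generation and for restoration coincide.

## 1 Introduction

Many datasets contain one noisy or incomplete measurement of each object and no clean examples. We observe independent copies of $Y$, where

$$X\sim\mu^\star,\qquad Y\mid X=x\sim K(\cdot\mid x),\qquad p^\star=K\mu^\star,$$

and seek a generator for $\mu^\star$. The usual reason for optimism is that $\mu\mapsto K\mu$ can be injective although $Y$ leaves $X$ uncertain. Learning the population then appears easier than restoring its members.

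Fisher–Rao Residual Flow Matching (FRRF; Anonymous, 2027) develops this view into a method that reconstructs no observation. It reweights a bank of generated candidates until their simulated measurements match the data. Its starting point is the full Fisher–Rao step, which is expectation-maximization (EM):

$$\mu_{k+1}=\omega_k\mu_k,\qquad \omega_k(x)=\int\rho_k(y)\,K(dy\mid x),\qquad \rho_k=\frac{dp^\star}{dK\mu_k}. \tag{1}$$

The recovery theorem for FRRF assumes *inverse stability*: observation error must dominate a multiple of clean error on the output class. The geometric guarantees for SCSI (Modi et al., 2026) and DiffEM (Hosseintabar et al., 2025) assume similar conditions.

The FRRF experiments raise a related question. On masked CIFAR-10, the best checkpoint fitted directly to self-supervised restorations has about the same held-out FID as the final FRRF model. How much more can observation matching guarantee than restoration already provides? We answer this for every bounded clean law.

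**What the observations leave undetermined.** A bank whose entropy slightly exceeds the mutual information $I(X;Y)$ reproduces the observation law. When restoration is uncertain, independent banks of this size are far from any common center. Under Gaussian noise, the resulting ambiguity equals the denoising error up to a factor of two in the error and in the noise variance (Theorem 1). One sparse Lipschitz layer can play the role of the exponentially large bank (Theorem 2).

**What they determine.** When restoration is accurate, even a coarse Wasserstein match of the observations forces a match of the clean laws, with no regularity condition on the generator (Theorems 3 and 4). The exact iteration (1) attains such a match in a dimension-free number of rounds (Theorem 5). Together, the two directions identify a common threshold (Corollary 2).

### 1.1 Related Work

**Deconvolution and recovery guarantees.** In fixed dimension, Gaussian deconvolution has logarithmic Wasserstein rates and corresponding inversion inequalities (Dedecker & Michel, 2013; Nguyen, 2013). Chen et al. (2025) prove worst-case bounds exponential in $d$ for Wasserstein recovery from Fourier measurements. The standard dimension-free comparison loses twice the noise level (Goldfeld & Greenewald, 2020). We replace the noise level by the denoising error of the particular law and prove a converse at every bounded law. To our knowledge, no such characterization was known.

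The $1/T$ decay of EM's observation divergence follows from classical arguments (Csiszár & Tusnády, 1984). Hosseintabar et al. (2025) and Lu et al. (2025) use bounds of this kind for generative models. Their bounds scale with the initial divergence, and their clean-law conclusions require inverse stability or concern individual Fourier coefficients.

**Shared components.** The bank argument uses soft covering (Wyner, 1975; Han & Verdú, 1993; Cuff, 2013), in a variable-length form (Yagi & Han, 2018), and Shannon's rate–distortion converse. Arora et al. (2017) used small-support laws to fool bounded-capacity discriminators. Our sparse layer follows the idea of linear-size hashing from codes (Ishai et al., 2008). The upper bounds use unbiased risk estimation (Stein, 1981; Weissman et al., 2005), blind-spot prediction (Batson & Royer, 2019), and the information bound on selection bias (Xu & Raginsky, 2017). Theorem 3 is motivated by the non-branching of Wasserstein geodesics.

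## 2 Preliminaries

Logarithms are natural, $H$ is Shannon entropy, and $\mathrm{TV}$ takes values in $[0,1]$.

**Gaussian noise.** Write $|x|$ for the Euclidean norm, $\|x\|=|x|/\sqrt d$, and $\langle x,y\rangle=x\cdot y/d$. The ball $\mathbb B=\{\|x\|\le1\}$ contains $[-1,1]^d$. Let $W$ be the quadratic Wasserstein distance for $\|\cdot\|$.

The channel $K_\sigma$ returns $Y=X+\sigma\xi$ with $\xi\sim\mathcal N(0,I_d)$. For $X\sim\mu$, set

$$\mathsf m_\mu(\sigma)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2,\qquad I_\mu(\sigma)=I(X;Y),\qquad \mathsf D\mu=\operatorname{Law}(\mathbb E[X\mid Y]).$$

We omit the subscript when $\mu=\mu^\star$. The identity $\frac{d}{ds}I(s^{-1/2})=\frac d2\mathsf m(s^{-1/2})$ (Guo et al., 2005) and monotonicity of $\mathsf m$ give, for $\tau<\sigma$,

$$(\tau^{-2}-\sigma^{-2})\,\mathsf m(\tau)\le\frac{2\{I(\tau)-I(\sigma)\}}d\le(\tau^{-2}-\sigma^{-2})\,\mathsf m(\sigma). \tag{2}$$

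Our lower bound is expressed through

$$\Gamma(\sigma,\tau)=\tau^2\big(e^{2\{I(\tau)-I(\sigma)\}/d}-1\big)\ \ge\ (1-\tau^2/\sigma^2)\,\mathsf m(\tau). \tag{3}$$

**Finite alphabets and masking.** Let $X\in\mathcal A^d$ and $K=\kappa^{\otimes d}$, where $\kappa(b\mid a)$ is a channel between finite sets $\mathcal A$ and $\mathcal B$. It is *injective* if its rows are linearly independent. Its *overlap* is $\beta=\sum_b\min_a\kappa(b\mid a)$. Let $\mathsf d_H$ be the fraction of differing coordinates and $W_H$ its optimal transport distance.

With $q=\max(|\mathcal A|,|\mathcal B|)$, the function $\phi(u)=u\log(eq/u)$ is increasing and concave on $[0,1]$. Fano's inequality gives, for random words over either alphabet,

$$H(V\mid V')\le\sum_iH(V_i\mid V_i')\le d\,\phi\big(\mathbb E\,\mathsf d_H(V,V')\big). \tag{4}$$

Let $S$ contain each coordinate independently with probability $\theta$. Write $P_e(\cdot\mid\cdot)$ for Bayes error probability, and define

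$$e^-(\theta)=\frac1d\sum_iP_e\big(X_i\mid S,Y_{(S\cup\{i\})^c}\big),\qquad e^+(\theta)=\frac1d\sum_iP_e\big(X_i\mid S,Y_{-i},X_{S\setminus\{i\}}\big).$$

These are blind-spot restoration errors with slightly less and slightly more information than the channel supplies.

For masking with keep probability $\pi\in(0,1)$, let $e(\pi)$ be the average Bayes error of predicting a coordinate from the other kept coordinates. Then $\beta=1-\pi$, $e^-(\theta)=e(\pi-\theta\pi)$, and $e^+(\theta)=e(\pi+\theta(1-\pi))$.

**Transport and concentration.** We use three published facts.

- **(T1)** If $\xi$ is standard Gaussian and $f$ is $L$-Lipschitz for $|\cdot|$, then $\Pr(f(\xi)>\mathbb Ef(\xi)+u)\le e^{-u^2/(2L^2)}$.
- **(T2)** If $P=\mathcal N(x,\sigma^2I_d)$, then $W^2(Q,P)\le2\sigma^2\mathrm{KL}(Q\|P)/d$ (Talagrand, 1996). If $P$ is a product law on a finite product space, then $W_H^2(Q,P)\le\mathrm{KL}(Q\|P)/(2d)$. Consequently, $P(E)\,P(\mathsf d_H(\cdot,E)>t)\le e^{-t^2d}$ for every set $E$ (Marton, 1986).
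- **(T3)** Let $P,Q$ have finite second moments and finite differential entropies $\mathsf h$, and let $P$ have finite Fisher information $J(P)$. The dimensional HWI inequality (Erbar et al., 2015, with curvature zero) states that
$$e^{\{\mathsf h(Q)-\mathsf h(P)\}/d}\le1+\sqrt{J(P)/d}\;W(P,Q).$$

## 3 What the Observations Determine

Throughout this section, $K=K_\sigma$.

### 3.1 The ambiguity is governed by restoration error

**Theorem 1 (Two-sided ambiguity bound).** *Fix $0<\tau<\sigma$ and $\varepsilon>0$. There are $C=C(\sigma)$ and positive $M,c,d_0$, depending only on $(\sigma,\tau,\varepsilon)$, such that the following hold for every law $\mu^\star$ on $\mathbb B$.*

*(a) In every dimension, each law $\nu$ on $\mathbb B$ satisfies, with $\delta=\mathrm{TV}(K\nu,p^\star)$,*

$$W^2(\nu,\mathsf D\mu^\star)\le\mathsf m(\sigma)+C\sqrt\delta,\qquad|\mathsf m_\nu(\sigma)-\mathsf m(\sigma)|\le C\sqrt\delta .$$

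*(b) If $d\ge d_0$, there are laws $\nu_1,\dots,\nu_M$ on $\mathbb B$ with*

$$\max_i\mathrm{TV}(K\nu_i,p^\star)\le e^{-cd},\qquad\inf_Q\frac1M\sum_{i=1}^MW^2(\nu_i,Q)\ge\Gamma(\sigma,\tau)-\varepsilon, \tag{5}$$

*where $Q$ ranges over all laws on $\mathbb R^d$.*

Take $\tau=\sigma/\sqrt2$, and consider all laws on $\mathbb B$ whose observations are within total variation $\delta_d$ of $p^\star$. If $\delta_d\to0$ and $\log(1/\delta_d)=o(d)$, the smallest Wasserstein ball containing them has squared radius between

$$\tfrac12\mathsf m(\sigma/\sqrt2)-o(1)\qquad\text{and}\qquad\mathsf m(\sigma)+o(1).$$

The upper bound is attained by denoising an observation. Its constant one cannot be lowered: for a truncated isotropic Gaussian, the two bounds of Theorem 1 meet as $d\to\infty$ and then $\tau,\varepsilon\to0$ (Appendix A.7).

**Corollary 1 (Finite data).** *For every finite class $\mathcal G$ of laws on $\mathbb B$, some estimator $\widehat Q$ based on $n$ observations satisfies, for every truth $\mu\in\mathcal G$,*

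$$\mathbb E\,W^2(\mu,\widehat Q)\le\mathsf m_\mu(\sigma)+C(\sigma)\big(\log(2|\mathcal G|)/n\big)^{1/4}.$$

*On the class $\{\nu_1,\dots,\nu_M\}$ of Theorem 1(b), every estimator has worst-case risk at least $\Gamma(\sigma,\tau)-\varepsilon-4ne^{-cd}$.*

Clean data learn this last class to any fixed accuracy from a number of samples independent of $d$. The exponential sample requirement is therefore caused by the corruption.

### 3.2 Regular generators do not remove the ambiguity

**Theorem 2 (Lipschitz alternatives).** *Suppose $\mu^\star=G_\#\mathcal N(0,I_d)$, where $G:\mathbb R^d\to\mathbb B$ is $L$-Lipschitz in the Euclidean norm. Then Theorem 1(b) holds with*

$$\nu_i=(G\circ H_i)_\#\mathcal N(0,I_{2d}).$$

*Each $H_i:\mathbb R^{2d}\to\mathbb R^d$ is $L'$-Lipschitz. It consists of coordinatewise maps and one affine layer with at most $L'd$ nonzero weights. The constants $M,c,d_0,L'$ depend only on $(\sigma,\tau,\varepsilon,L)$.*

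**Consequence for inverse stability.** Suppose $a=\Gamma(\sigma,\tau)-\varepsilon>0$. Taking $Q=\mu^\star$ in (5) gives an index $i$ with $\mathrm{TV}(\nu_i,\mu^\star)\ge a/4$. Put $\nu=(\mu^\star+\nu_i)/2$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$a^2/32\le\mathrm{KL}(\mu^\star\|\nu)\le\log2,\qquad\mathrm{KL}(p^\star\|K\nu)\le e^{-cd}.$$

For any kernel bounded by one, $\frac12\mathrm{MMD}^2(p^\star,K\nu)\le\frac12e^{-2cd}$. Thus, on any class containing $\nu$, the constant $\alpha_{\rm inv}$ of FRRF is at most $16a^{-2}e^{-2cd}$. The KL condition numbers of SCSI and DiffEM are at least $a^2e^{cd}/32$.

## 4 From Observation Fit to Recovery

A small total variation distance is a demanding requirement in high dimension. The next inequality needs only a small per-coordinate transport distance.

**Theorem 3 (Dimension-free inversion).** *Let $\mu^\star,\nu$ have finite second moments on $\mathbb R^d$, and put $\delta=W(K_\sigma\mu^\star,K_\sigma\nu)$. For every $\gamma>1$,*

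$$W(\mu^\star,\nu)\le\delta+\Big[\underbrace{\tfrac{(1+\gamma)^3}{\gamma}\,\mathsf m(\gamma\sigma)}_{\text{restoration}}+\underbrace{\tfrac{4(1+\gamma)^2}{\gamma-1}\,\sigma\delta}_{\text{observation fit}}\Big]^{1/2}. \tag{6}$$

Only the denoising error of the truth appears. When that error is small, $u\mapsto K_u\mu^\star$ is nearly a unit-speed geodesic. A second noising path that follows it must use nearly the same noise vector, and subtracting this vector matches the clean signals.

Both directions have finite-alphabet counterparts.

**Theorem 4 (Masking and other memoryless channels).** *Let $K=\kappa^{\otimes d}$ on finite alphabets, let $\mu^\star$ be any law on $\mathcal A^d$, and let $\theta\in(0,1)$.*

*(a) If $\kappa$ is injective, there is $C_\kappa$, depending only on $\kappa$, such that every $\nu$ satisfies, with $\delta=W_H(K\nu,p^\star)$,*

$$W_H(\mu^\star,\nu)\le2e^-(\theta)+C_\kappa\Big(\delta+\sqrt{\phi(\delta)/(2\theta)}\Big). \tag{7}$$

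*(b) For $\varepsilon>0$ there are positive $M,c,d_0$, depending only on $(\kappa,\varepsilon)$, with the following property. If $d\ge d_0$, there are $\nu_1,\dots,\nu_M$ with $\mathrm{TV}(K\nu_i,p^\star)\le e^{-cd}$ such that every law $Q$ on $\mathcal A^d$ satisfies*

$$\phi\Big(\frac1M\sum_iW_H(\nu_i,Q)\Big)\ge\frac{H(X\mid Y)}d-\varepsilon\ge\beta\theta\,e^+(\theta)-\varepsilon .$$

EM supplies the observation accuracy that these inequalities require.

**Theorem 5 (Recovery in a dimension-free number of rounds).** *Run $T\ge1$ exact population steps (1).*

*(a) Let $K=K_\sigma$, $\mathbb E_{\mu^\star}\|X\|^2\le1$, and $\mu_0=\mathcal N(0,(1+\sigma^2)I_d)$. Then (6) holds for $\nu=\mu_T$ with $\delta$ replaced by $\sigma\sqrt{\log(eT(1+\sigma^{-2}))/T}$.*

*(b) Let $K=\kappa^{\otimes d}$ be injective on finite alphabets, and let $\mu_0$ be uniform. Then (7) holds for $\nu=\mu_T$ with $\delta$ replaced by $\sqrt{\log|\mathcal A|/(2T)}$.*

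In (a), the truth may be singular with respect to the initialization.

**Corollary 2 (A common threshold).** *For a sequence $\mu_d^\star$ of laws on $\mathbb B\subset\mathbb R^d$, let $\sigma_c=\sup\{\sigma:\mathsf m_{\mu^\star_d}(\sigma)\to0\}$, with $\sup\emptyset=0$.*

- *If $\sigma<\sigma_c$, then $W(K_\sigma\nu_d,K_\sigma\mu_d^\star)\to0$ implies $W(\nu_d,\mu_d^\star)\to0$. In particular, the iteration of Theorem 5 is consistent for any $T_d\to\infty$.*
- *If $\sigma>\sigma_c$, there are $a,c>0$ such that, for infinitely many $d$, some $\nu_d$ satisfies $\mathrm{TV}(K_\sigma\nu_d,K_\sigma\mu_d^\star)\le e^{-cd}$ and $W(\nu_d,\mu_d^\star)\ge a$.*

*For masking on a fixed finite alphabet, let $\pi_c=\inf\{\pi:e_d(\pi)\to0\}$, with $\inf\emptyset=1$. The same two statements hold in $W_H$ for $\pi>\pi_c$ and $\pi<\pi_c$, respectively.*

## 5 Conclusion and Limitations

For Gaussian noise and finite-alphabet masking, observations stably determine a high-dimensional population up to the same corruption threshold at which they determine its members. On the restorable side, no separate inverse-stability assumption is needed for Wasserstein recovery. On the other side, even an exponentially accurate observation match can leave a constant error.

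**Limitations.** The lower bounds are worst-case over alternatives to a given truth. A correct structural model can exclude those alternatives and do better. The bounds concern the full law and do not prevent estimation of particular features, such as those used by FID.

The two sides of Theorem 1 use different noise levels, Theorem 4 loses a logarithm, and we make no claim at the threshold itself. The generators in Theorem 2 are not invertible flows, and their constants can be large. Theorem 5 counts exact population updates and does not bound the cost of estimating or fitting them.

## A Theory

We prove Theorem 1(a) in Section A.1, the lower bounds in Sections A.2–A.4, the inversion inequalities in Section A.5, and the EM guarantee in Section A.6. Section A.7 derives the corollaries.

### A.1 Denoising risk is observable

*Proof of Theorem 1(a).* For measurable $f:\mathbb R^d\to\mathbb B$, let $R_\mu(f)=\mathbb E_\mu\|X-f(Y)\|^2$. Write $p_\mu$ for the density of $K\mu$. Tweedie's formula $\mathbb E[X\mid Y=y]=y+\sigma^2\nabla\log p_\mu(y)$ gives

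$$R_\mu(f)=\int\|y-f(y)\|^2p_\mu-\sigma^2-2\sigma^2\int\langle f,\nabla p_\mu\rangle .$$

Put $u=p_\nu-p_{\mu^\star}$, so that $\int|u|=2\delta$. Since $\mathbb E\|\xi\|^4\le3$, Cauchy–Schwarz bounds $\int\|y-f(y)\|^2|u|$ by $C\sqrt\delta$.

For a Euclidean unit vector $e$, we have $\int|\partial_e^2p_\mu|\le\sigma^{-2}\mathbb E|\xi_1^2-1|\le2\sigma^{-2}$. Taylor's formula with step $h=\sigma\sqrt\delta$ therefore gives

$$\int|\partial_eu|\le\frac2h\int|u|+\frac h2\int|\partial_e^2u|\le\frac{6\sqrt\delta}\sigma .$$

(The case $\delta=0$ is trivial.) Using $|v|=\sqrt{\pi/2}\,\mathbb E|\xi\cdot v|$ and $\mathbb E|\xi|\le\sqrt d$, we obtain $\int\|\nabla u\|\le6\sqrt{\pi\delta/2}/\sigma$. Hence

$$\sup_f|R_\nu(f)-R_{\mu^\star}(f)|\le C\sqrt\delta .$$

Posterior means take values in $\mathbb B$, so minimizing over $f$ proves the second assertion.

For the first, let $f$ be the posterior mean under $\mu^\star$. Couple $(X',Y')\sim\nu\otimes K$ with $Y\sim p^\star$ so that $\Pr(Y\ne Y')=\delta$. Then

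$$W^2(\nu,\mathsf D\mu^\star)\le\mathbb E\|X'-f(Y)\|^2\le R_\nu(f)+4\delta\le\mathsf m(\sigma)+(C+4)\sqrt\delta.\qquad\square$$

### A.2 Thinning a law by a candidate bank

Let $(X,Y)\sim\mu^\star\otimes K$, and write

$$\imath(x;y)=\log\frac{dK(\cdot\mid x)}{dp^\star}(y),\qquad D(x)=\mathrm{KL}(K(\cdot\mid x)\|p^\star),\qquad\mathcal I=\mathbb ED(X)=I(X;Y).$$

On finite alphabets, $x$ ranges over the support of $\mu^\star$. In our two settings, $\mathcal I\le d/(2\sigma^2)$ and $\mathcal I\le d\log q$, respectively.

An *$\eta$-thinning with exponent $c$* is a random pair of laws $(\nu,\widetilde\nu)$ on the signal space, with $\widetilde\nu$ discrete, such that

$$\mathbb E\nu=\mu^\star,\qquad H(\widetilde\nu)\le\mathcal I+\eta d,\qquad\mathbb EW^2(\nu,\widetilde\nu)\le\eta^2,\qquad\mathbb E\,\mathrm{TV}(K\nu,p^\star)\le e^{-2cd}.$$

On finite alphabets, the third condition is replaced by $\widetilde\nu=\nu$.

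Both of our constructions use the following estimate. Suppose $\mathbb E\nu=\mu^\star$ and $dK\nu/dp^\star=F_1+F_2$, with $F_1,F_2\ge0$. Centering each part gives

$$\mathbb E\,\mathrm{TV}(K\nu,p^\star)\le\int\Big(\tfrac12\sqrt{\operatorname{Var}F_1(y)}+\mathbb EF_2(y)\Big)\,p^\star(dy). \tag{8}$$

**Lemma 1 (Stratified soft covering).** *Let $g\ge0$ have finite mean $\bar g$ under $\mu^\star$, and let $u\ge0$. There is a random discrete law $\nu$ with $\mathbb E\nu=\mu^\star$ and*

$$H(\nu)\le\bar g+u+3+\log(\bar g+2),\qquad\mathbb E\,\mathrm{TV}(K\nu,p^\star)\le\Pr\{\imath(X;Y)>g(X)\}+e^{-u/2}.$$

*Proof.* Let $J=\lceil g(X)\rceil$ and $w_j=\Pr(J=j)$. Whenever $w_j>0$, draw $N_j=\lceil e^{j+u}\rceil$ independent candidates from $\mu^\star_j=\mu^\star(\cdot\mid J=j)$ and give each mass $w_j/N_j$. The resulting law has mean $\mu^\star$ and entropy at most $H(J)+\mathbb E\log N_J$. The entropy bound follows from $\mathbb EJ\le\bar g+1$ and $H(J)\le1+\log(1+\mathbb EJ)$.

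The density $dK\nu/dp^\star$ is the weighted sum of $e^{\imath(x;y)}$ over the candidates. Let $F_1$ retain the terms with $\imath(x;y)\le g(x)$. By independence,

$$\operatorname{Var}F_1(y)\le\sum_j\frac{w_j^2e^j}{N_j}\int e^{\imath(x;y)}\mu^\star_j(dx)\le e^{-u}.$$

The remainder satisfies $\int\mathbb EF_2\,dp^\star=\Pr\{\imath(X;Y)>g(X)\}$. Apply (8). □

**Lemma 2 (Banks are thinnings).** *Consider Gaussian noise on $\mathbb B$, or a memoryless channel on finite alphabets. For each $\eta>0$ there are $c,d_0>0$, depending only on $\eta$ and on $\sigma$ or $\kappa$, such that every $\mu^\star$ in dimension $d\ge d_0$ has an $\eta$-thinning with exponent $c$ and $\widetilde\nu=\nu$.*

*Proof.* Fix $t\in(0,1)$. We construct $g\ge0$ for which $\Pr\{\imath(X;Y)>g(X)\}$ is exponentially small in $d$, while $(\bar g-\mathcal I)/d\to0$ uniformly as $t\to0$. Lemma 1, with $u=td$ and $t$ small, then proves the claim.

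*Gaussian noise.* For $x\in\mathbb B$,

$$\imath(x;x+\sigma\xi)=-\log\int\exp\Big(-\frac{|x-x'|^2}{2\sigma^2}-\frac{\xi\cdot(x-x')}\sigma\Big)\mu^\star(dx')$$

is $(2\sqrt d/\sigma)$-Lipschitz in $\xi$ and has mean $D(x)$. By (T1),

$$\Pr\{\imath(X;Y)>D(X)+td\}\le e^{-\sigma^2t^2d/8}. \tag{9}$$

Take $g=D+td$.

*Finite alphabets.* Define

$$z(x)=\mathbb E[-\log p^\star(Y)\mid X=x],\qquad E_x=\{y:-\log p^\star(y)\le(1+t)z(x)\}.$$

Markov's inequality gives $K(E_x\mid x)\ge t/2$. Let $B(y)$ be the $\mathsf d_H$-ball of radius $t$. By (T2), $B(Y)$ meets $E_X$ except with probability $(2/t)e^{-t^2d}$.

Each ball has at most $e^{d\phi(t)}$ points, so

$$\mathbb E\frac{p^\star(B(Y))}{p^\star(Y)}\le\sum_yp^\star(B(y))\le e^{d\phi(t)}.$$

Outside a further event of probability $e^{-td}$, it follows that

$$-\log p^\star(Y)\le(1+t)z(X)+d(\phi(t)+t).$$

Given $X$, the quantity $\log K(Y\mid X)$ is a sum of independent terms bounded in terms of $\kappa$, with total mean $D(X)-z(X)$. By Hoeffding's inequality, it exceeds this mean by $td$ with exponentially small probability. We may therefore take $g=D+tz+d(\phi(t)+2t)$. Its mean is as required, because $\mathbb Ez(X)=H(Y)\le d\log q$. □

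### A.3 Thinning a generator by one sparse layer

We use the following result of Gallager (1963, Chapter 2). For each $w_0\ge4$ and all large multiples $d$ of $w_0$, there is a binary code of length $d$ with three parity checks per bit, $w_0$ bits per check, and minimum distance at least $\alpha(w_0)d$, where $\alpha(w_0)>0$. Shortening by fewer than $w_0$ bits covers all large lengths.

**Lemma 3 (A sparse integer hash).** *Fix $t\in(0,1)$ and $\bar R>0$. There are $B,d_0$ such that the following holds for $d\ge d_0$ and $0\le R\le\bar R$. For some $\ell\le d$, there is a random $A\in\mathbb Z^{d\times\ell}$, with absolute row and column sums at most $B$, such that*

$$\Pr(A^\top j=0)\le e^{-Rd}\qquad\text{for every }j\in\mathbb Z^d\setminus\{0\}.$$

*There is also a rounding map $v\mapsto\bar v$ on $[0,1]^\ell$, with at most $e^{(R+t)d}$ values, such that $|A(v-\bar v)|_\infty\le t$.*

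*Proof.* We take $A=[A_1\ A_2]$.

*First block.* Let $A_1^\top$ be a Gallager parity-check matrix with $\ell_1\le td/(3\log(7/t))$ checks and distance at least $\alpha d$, where $\alpha=\alpha(t)>0$. Suppose $j\ne0$ is an integer vector with $A_1^\top j=0$. Dividing by the greatest common divisor of its entries and reducing modulo two gives a nonzero codeword. Hence $j$ has at least $\alpha d$ nonzero entries.

*Second block.* Choose $\zeta\in(0,1)$ with $\bar R\zeta/(1-\zeta)\le t/3$, and set

$$w=\Big\lceil\frac3{\alpha\zeta}\Big\rceil,\qquad\ell_2=\Big\lfloor\frac{td}{3\log(6w/t)}\Big\rfloor,\qquad N=\Big\lceil\exp\frac{Rd}{(1-\zeta)\ell_2}\Big\rceil .$$

Fix a map $[d]\to[\ell_2]$ whose fibers differ in size by at most one. Compose it with $w$ independent uniform permutations of $[d]$, and join each row to its $w$ images.

Under each of these maps, a fixed set of at least $\zeta\ell_2$ columns has a uniformly random preimage of size at least $\zeta d/2$. It therefore has no edge to a fixed set of at least $\alpha d$ rows with probability at most $e^{-\alpha\zeta wd/2}<4^{-d}$. By a union bound, we can fix a graph in which every set of at least $\alpha d$ rows touches at least $(1-\zeta)\ell_2$ columns.

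Give $A_2$ independent uniform entries from $\{1,\dots,N\}$ on the edges, and zeros elsewhere. A column touching the support of $j$ is orthogonal to $j$ with probability at most $1/N$, independently of the other columns. Thus

$$\Pr(A^\top j=0)\le N^{-(1-\zeta)\ell_2}\le e^{-Rd}.$$

The numbers $w_0,w,N,d/\ell_2$ are bounded in terms of $(t,\bar R)$, so the row and column sums are bounded as well.

*Rounding.* Use $\lceil6/t\rceil$ equally spaced levels for the first $\ell_1$ coordinates and $\lceil2wN/t\rceil$ for the others. Each block contributes error at most $t/2$ in each row. The logarithm of the number of values is at most

$$\ell_1\log(7/t)+\ell_2\log(6w/t)+\frac{Rd}{1-\zeta}\le(R+t)d.\qquad\square$$

**Lemma 4 (Sparse layers give thinnings).** *Under the hypothesis of Theorem 2, for each $\eta>0$ and all large $d$ there is an $\eta$-thinning whose law $\nu$ always has the form stated in that theorem. All constants depend only on $(\sigma,\eta,L)$.*

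*Proof. Periodic latent coordinates.* Let $\Phi$ be the standard normal distribution function. Let $U$ be uniform on $[0,1]$, and let $g,g_0$ be independent standard normals. Write $F_s$ for the distribution function of $U+sg$, and put $\Psi_s=\Phi^{-1}\circ F_s$. Then $\Psi_s(U+sg)$ is standard normal.

The function $\Phi'\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $sF_s'\le\Phi'(\Phi^{-1}(F_s))$. Hence $\Psi_s$ is $1/s$-Lipschitz. As $s\to0$, $\Psi_s(U+sg)\to\Phi^{-1}(U)$ almost surely, and also in $L^2$ because all these variables have the same law. Fix $s$ such that

$$\|\Psi_s(U+sg)-\Psi_s(U+sg_0)\|_{L^2}\le\eta/(2L).$$

The map $\Lambda(u)=2\operatorname{dist}(u,\mathbb Z)$ is 2-Lipschitz and sends the uniform law on $\mathbb T=\mathbb R/\mathbb Z$ to the uniform law on $[0,1]$. From now on, let $g,g_0$ be standard Gaussian vectors and apply scalar maps coordinatewise. For uniform $\vartheta\in\mathbb T^d$, the signal

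$$x(\vartheta,g)=G\big(\Psi_s(\Lambda(\vartheta)+sg)\big)$$

has law $\mu^\star$.

*Construction.* Choose $t\in(0,1)$ with $4t\le\eta$ and $2Lt/s\le\eta/2$. Take $A$ from Lemma 3 with $R=\mathcal I/d+3t$ and $\bar R=3+1/(2\sigma^2)$. Independently draw uniform $b\in\mathbb T^d$ and $v\in[0,1]^\ell$. Define

$$\nu=\operatorname{Law}\big(x(Av+b,g)\mid A,b\big),\qquad\widetilde\nu=\operatorname{Law}\big(x(A\bar v+b,g_0)\mid A,b,g_0\big).$$

Since $Av+b$ is uniform, $\mathbb E\nu=\mu^\star$. The choices of $s$ and $t$ give $\mathbb EW^2(\nu,\widetilde\nu)\le\eta^2$ and $H(\widetilde\nu)\le\mathcal I+\eta d$.

The law $\nu$ is generated by $G$ composed with

$$(g',g)\longmapsto\Psi_s\big(\Lambda(A\Phi(g'_{1:\ell})+b)+sg\big).$$

Schur's test bounds the operator norm of $A$ by $B$, so this map is $(1+2B/s)$-Lipschitz. Also, $A$ has at most $Bd$ nonzero entries.

*Observation match.* Tweedie's formula gives

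$$\nabla D(x)=\sigma^{-2}\big(x-\mathbb E[f(x+\sigma\xi)]\big),$$

where $f$ is the posterior mean under $\mu^\star$. Hence $D\circ G$ is $(2L\sqrt d/\sigma^2)$-Lipschitz. By (T1) and (9),

$$\Pr\{\imath(X;Y)>\mathcal I+2td\}\le e^{-\sigma^2t^2d/8}+e^{-\sigma^4t^2d/(8L^2)}. \tag{10}$$

Define

$$h_y(\vartheta)=\mathbb E_g\big[e^{\imath(x(\vartheta,g);y)}\,\mathbf 1\{\imath(x(\vartheta,g);y)\le\mathcal I+2td\}\big].$$

Then $\int h_y\le1$ and $\int h_y^2\le e^{\mathcal I+2td}$. The corresponding part of $dK\nu/dp^\star$ is $F_1(y)=\int h_y(Av+b)\,dv$. As a function of $b$, it has Fourier coefficients $\widehat h_y(j)\mathbf 1\{A^\top j=0\}$. Parseval's identity gives

$$\operatorname{Var}F_1(y)=\sum_{j\ne0}|\widehat h_y(j)|^2\Pr(A^\top j=0)\le e^{\mathcal I+2td-Rd}=e^{-td}.$$

The remainder contributes the probability in (10). Apply (8). □

### A.4 From thinning to separation

**Lemma 5 (Information in a common center).** *Let $\lambda_1,\dots,\lambda_M$ be i.i.d. random laws on a finite set $\mathcal S$, with mean $\bar\lambda$ and entropy at most $R$. Let $\mathcal T$ be the optimal transport cost for a cost function $\mathsf c$. There is a pair $(\widetilde X,Z)$ in $\mathcal S^2$ with $\widetilde X\sim\bar\lambda$ and*

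$$I(\widetilde X;Z)\le R+\frac{\log|\mathcal S|}M,\qquad\mathbb E\,\mathsf c(\widetilde X,Z)=\mathbb E\min_{Q\text{ on }\mathcal S}\frac1M\sum_i\mathcal T(\lambda_i,Q).$$

*Proof.* Given the laws, minimizing over $Q$ and the $M$ couplings is a finite linear program. Choose its minimizer of least Euclidean norm, which is a measurable choice. Draw $Z\sim Q$, and draw $X_i$ from the $i$th coupling given $Z$.

The conditional law of $X_i$ given $\lambda_i$ is $\lambda_i$. Therefore

$$I(X_i;Z)\le I(\lambda_i;Z)+H(X_i\mid\lambda_i)\le I(\lambda_i;Z)+R .$$

Independence of the laws gives $\sum_iI(\lambda_i;Z)\le I(\lambda_1,\dots,\lambda_M;Z)\le\log|\mathcal S|$.

Take $\widetilde X=X_J$ for an independent uniform index $J$. Every $X_i$ has law $\bar\lambda$, so $\widetilde X$ is independent of $J$. Hence $I(\widetilde X;Z)\le I(\widetilde X;Z\mid J)$, which proves the claim. □

*Proof of Theorems 1(b) and 2.* Fix $\eta\in(0,1)$ and an $\eta$-net $\mathcal S\subset\mathbb B$ with $|\mathcal S|\le(3/\eta)^d$. Take $M=\lceil\eta^{-1}\log(3/\eta)\rceil$ independent $\eta$-thinnings, from Lemma 2 or Lemma 4 respectively. Put

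$$\mathcal V=\inf_Q\frac1M\sum_iW^2(\nu_i,Q).$$

Taking $Q=\delta_0$ shows that $\mathcal V\le1$. By projection, the infimum may be restricted to laws on $\mathbb B$.

Round $\widetilde\nu_i$ to the net to obtain $\lambda_i$. Rounding does not increase entropy, and $\mathbb EW^2(\nu_i,\lambda_i)\le4\eta^2$. Convexity then gives $W(\mu^\star,\bar\lambda)\le2\eta$.

Apply Lemma 5 with squared distance as the cost. Attach $X\sim\mu^\star$ to $\widetilde X$ by an optimal coupling, so that $X-\widetilde X-Z$ is a Markov chain. Then $I(X;Z)\le I(\sigma)+2\eta d$.

Distances in $\mathbb B$ are at most two, so changing a distance by $u$ changes its square by at most $4u$. Rounding $Q$ to the net as well, we obtain

$$r:=\mathbb E\|X-Z\|^2\le\mathbb E\|\widetilde X-Z\|^2+8\eta\le\mathbb E\mathcal V+20\eta .$$

For fresh noise $\xi$, the chain rule and the Gaussian maximum-entropy bound give

$$I(\tau)\le I(X;Z)+I(X;X+\tau\xi\mid Z)\le I(\sigma)+2\eta d+\tfrac d2\log(1+r/\tau^2).$$

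Thus $r\ge(\Gamma+\tau^2)e^{-4\eta}-\tau^2$. Also $\Gamma\le1$, because $I(\tau)\le\frac d2\log(1+\tau^{-2})$. Consequently,

$$\mathbb E\mathcal V\ge\Gamma-(24+4\tau^2)\eta .$$

By Markov's inequality, all $M$ observation errors are at most $e^{-cd}$ outside an event of probability $Me^{-cd}$. Since $0\le\mathcal V\le1$, some outcome outside that event has $\mathcal V\ge\mathbb E\mathcal V-Me^{-cd}$. Choose $\eta$ small and then $d_0$ large. □

*Proof of Theorem 4(b).* Take $M=\lceil\eta^{-1}\log q\rceil+1$ independent thinnings from Lemma 2, and set $\mathcal V=\min_QM^{-1}\sum_iW_H(\nu_i,Q)$. Lemma 5 on $\mathcal A^d$ gives $X\sim\mu^\star$ and $Z$ with $I(X;Z)\le\mathcal I+2\eta d$ and $\mathbb E\,\mathsf d_H(X,Z)=\mathbb E\mathcal V$. By (4),

$$d\,\phi(\mathbb E\mathcal V)\ge H(X\mid Z)\ge H(X\mid Y)-2\eta d .$$

Select an outcome as above and use uniform continuity of $\phi$. This proves the first inequality.

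For the second, give the coordinates independent uniform labels and apply the entropy chain rule in their order, as in the area theorem of Ashikhmin et al. (2004). If $S_u$ is the set of coordinates with labels below $u$, then

$$H(X\mid Y)=\sum_i\int_0^1H(X_i\mid Y,S_u,X_{S_u\setminus\{i\}})\,du\ge\theta\sum_iH(X_i\mid Y_i,V_i),$$

where $V_i=(S_\theta,Y_{-i},X_{S_\theta\setminus\{i\}})$.

By the definition of overlap, $Y_i$ can be simulated from a copy of $X_i$ erased with probability $\beta$. Hence

$$H(X_i\mid Y_i,V_i)\ge\beta H(X_i\mid V_i)\ge\beta P_e(X_i\mid V_i).$$

The last step uses $H(p)\ge-\log\max_a p(a)\ge1-\max_ap(a)$. □

### A.5 The inversion inequalities

*Proof of Theorem 3.* Put

$$\bar\sigma=\gamma\sigma,\qquad a=\frac{\bar\sigma+\sigma}2,\qquad h=\frac{\bar\sigma-\sigma}2,\qquad\iota=\frac{I(\sigma)-I(\bar\sigma)}d .$$

*The true noising path is nearly straight.* We have $\mathsf h(K_u\mu^\star)=I(u)+\frac d2\log(2\pi eu^2)$. The score of $K_\sigma\mu^\star$ is $-\mathbb E[\xi\mid Y]/\sigma$, so its Fisher information is at most $d/\sigma^2$. By (T3),

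$$W(K_\sigma\mu^\star,K_{\bar\sigma}\mu^\star)\ge\bar\sigma e^{-\iota}-\sigma\ge2h-\bar\sigma\iota . \tag{11}$$

*Couple at the midpoint.* Adding common Gaussian noise shows that $W(K_u\mu^\star,K_u\nu)\le\delta$ for $u\ge\sigma$. Write $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$. By gluing, we can choose

$$(X,\xi)\sim\mu^\star\otimes\mathcal N(0,I_d),\qquad(X',\xi')\sim\nu\otimes\mathcal N(0,I_d)$$

so that $\Delta=(X'+a\xi')-(X+a\xi)$ has $\|\Delta\|_2\le\delta$. Now

$$(X'+\bar\sigma\xi')-(X+\sigma\xi)=\Delta+h(\xi+\xi').$$

The left side of (11) is therefore at most $2\delta+h\|\xi+\xi'\|_2$. It follows that $2-\|\xi+\xi'\|_2\le(\bar\sigma\iota+2\delta)/h$. Since both noises have norm one, the parallelogram identity gives

$$\|\xi-\xi'\|_2^2=4-\|\xi+\xi'\|_2^2\le4(\bar\sigma\iota+2\delta)/h .$$

*Subtract the noise.* We have $W(\mu^\star,\nu)\le\delta+a\|\xi-\xi'\|_2$. By (2), $\iota\le2ah\,\mathsf m(\bar\sigma)/(\sigma^2\bar\sigma^2)$. Hence

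$$a^2\|\xi-\xi'\|_2^2\le\frac{8a^3}{\sigma^2\bar\sigma}\mathsf m(\bar\sigma)+\frac{8a^2}h\delta ,$$

which is the bracket in (6). □

*Proof of Theorem 4(a).* Injectivity gives a function $\widehat\ell$ such that

$$\sum_b\kappa(b\mid a)\widehat\ell(b,a')=\mathbf 1\{a\ne a'\}.$$

Let $C_\kappa=\max_{a',b,b'}|\widehat\ell(b,a')-\widehat\ell(b',a')|$. For masking, one can take $C_\kappa=1/\pi$.

Couple $(X,Y)\sim\mu^\star\otimes K$ and $(X',Y')\sim\nu\otimes K$ so that $\mathbb E\,\mathsf d_H(Y,Y')=\delta$. Draw $S$ independently with inclusion probability $\theta$. Let $\widehat X=(\widehat X_i)_{i\in S}$ be the coordinatewise Bayes predictor under $\mu^\star$ based on $(S,Y_{S^c})$. Write

$$N(x,z)=\sum_{i\in S}\mathbf 1\{x_i\ne z_i\},\qquad\widehat N(y,z)=\sum_{i\in S}\widehat\ell(y_i,z_i).$$

Given $(X,S)$, the held-out observations $Y_S$ are independent of $\widehat X$. Thus

$$\mathbb E\widehat N(Y,\widehat X)=\mathbb EN(X,\widehat X)=\theta d\,e^-(\theta).$$

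Replacing $Y$ by $Y'$ in the first argument of $\widehat N$ changes the expectation by at most $C_\kappa\theta d\delta$.

The coupling may make $\widehat X$ depend on $Y'_S$. To control this dependence, condition on $V=(S,X',Y'_{S^c})$. For fixed $z$, Hoeffding's lemma shows that $N(X',z)-\widehat N(Y',z)$ is conditionally centered and sub-Gaussian with variance proxy $C_\kappa^2|S|/4$.

Compare the conditional law of $(\widehat X,Y'_S)$ with the product of its marginals. The Donsker–Varadhan inequality gives, for every $u>0$,

$$u\,\mathbb E[N(X',\widehat X)-\widehat N(Y',\widehat X)]\le I(\widehat X;Y'_S\mid V)+u^2C_\kappa^2\theta d/8 .$$

Moreover, by (4),

$$I(\widehat X;Y'_S\mid V)\le H(Y_{S^c}\mid S,Y'_{S^c})\le\sum_iH(Y_i\mid Y_i')\le d\,\phi(\delta).$$

Optimizing over $u$ yields

$$\mathbb EN(X',\widehat X)\le\theta d\Big[e^-(\theta)+C_\kappa\delta+C_\kappa\sqrt{\phi(\delta)/(2\theta)}\Big].$$

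Finally, independence of $S$ gives

$$\theta d\,\mathbb E\,\mathsf d_H(X,X')=\mathbb EN(X,X')\le\mathbb EN(X,\widehat X)+\mathbb EN(X',\widehat X).\qquad\square$$

### A.6 Proof of the recovery theorem

*Proof of Theorem 5.* Let $f_k=\mathrm{KL}(p^\star\|K\mu_k)$. Both initializations have $f_0<\infty$. The joint law $P_k(dx,dy)=\rho_k(y)\mu_k(dx)K(dy\mid x)$ has marginals $\mu_{k+1}$ and $p^\star$. Data processing and the chain rule give

$$f_{k+1}\le\mathrm{KL}(P_k\|\mu_{k+1}\otimes K)\le\mathrm{KL}(P_k\|\mu_k\otimes K)=f_k . \tag{12}$$

*A comparator.* Let $P^\dagger$ have marginals $\mu^\dagger$ and $p^\star$. Suppose that $a=\mathrm{KL}(P^\dagger\|\mu^\dagger\otimes K)$ and $b=\mathrm{KL}(\mu^\dagger\|\mu_0)$ are finite.

Apply Donsker–Varadhan to $\log\rho_k$ conditionally on $x$, and then average. This gives $\mathbb E_{\mu^\dagger}\log\omega_k\ge f_k-a$. The negative part of $\log\omega_k$ is integrable because $f_k$ and $a$ are finite. Summing and applying Donsker–Varadhan once more,

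$$\sum_{k<T}(f_k-a)\le\mathbb E_{\mu^\dagger}\log\frac{d\mu_T}{d\mu_0}\le b .$$

By (12),

$$\mathrm{KL}(P_{T-1}\|\mu_T\otimes K)\le f_{T-1}\le a+b/T. \tag{13}$$

*From divergence to transport.* Apply (T2) to $P_{T-1}(\cdot\mid x)$ and $K(\cdot\mid x)$, and average over $x\sim\mu_T$. The two averages are $p^\star$ and $K\mu_T$. In the respective settings, (13) yields

$$W^2(p^\star,K\mu_T)\le\frac{2\sigma^2}d\Big(a+\frac bT\Big),\qquad W_H^2(p^\star,K\mu_T)\le\frac1{2d}\Big(a+\frac bT\Big).$$

For finite alphabets, take $P^\dagger=\mu^\star\otimes K$. Then $a=0$ and $b\le d\log|\mathcal A|$.

For Gaussian noise, take $P^\dagger=\operatorname{Law}(X+\sigma\xi'/\sqrt T,\ X+\sigma\xi)$ with independent noises. Convexity of KL and the formula for KL between Gaussians give

$$a\le\frac d{2T},\qquad b\le\frac d2\log\big(T(1+\sigma^{-2})\big).$$

These are the stated observation errors. The right sides of (6) and (7) increase with $\delta$, which completes the proof. □

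### A.7 Consequences and sharpness

*Proof of Corollary 1.* For a finite class containing the truth, the minimum-distance estimate $\widehat\mu\in\mathcal G$ satisfies

$$\mathbb E\,\mathrm{TV}(K\widehat\mu,K\mu)\le C\sqrt{\log(2|\mathcal G|)/n}$$

(Devroye & Lugosi, 2001, Chapter 6). Output $\mathsf D\widehat\mu$. Both assertions of Theorem 1(a), with $\widehat\mu$ as the reference law, and Jensen's inequality give the upper bound. The same selection rule on clean data, with $W^2\le4\,\mathrm{TV}$, gives the comparison stated after the corollary.

For the lower bound, project any estimate onto $\mathbb B$, so that its loss is at most four. Replacing the data law $(K\nu_i)^{\otimes n}$ by $(p^\star)^{\otimes n}$ changes its risk by at most $4ne^{-cd}$. Average over $i$ and use (5). □

*Proof of Corollary 2.* If $\sigma<\sigma_c$, choose $\gamma>1$ with $\gamma\sigma<\sigma_c$ and apply Theorems 3 and 5. If $\sigma>\sigma_c$, choose $\tau\in(\sigma_c,\sigma)$. Then $\mathsf m_{\mu_d^\star}(\tau)$ is bounded away from zero along a subsequence. Apply (3) and Theorem 1(b) with $Q=\mu_d^\star$ and small $\varepsilon$.

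For masking, choose $\theta$ so that $\pi-\theta\pi>\pi_c$ in the first case and $\pi+\theta(1-\pi)<\pi_c$ in the second. Apply Theorems 4 and 5. □

**Sharpness of the constant one.** Fix $v\in(0,1)$, let $X_0\sim\mathcal N(0,vI_d)$, and let $\mu^\star$ be its law conditioned on $\mathbb B$. Then $\mathbb E_{\mu^\star}\|X\|^2\le v$. Linear denoising and the maximum-entropy bound give

$$\mathsf m(\sigma)\le\frac{v\sigma^2}{v+\sigma^2},\qquad I(u)\le\frac d2\log(1+v/u^2).$$

Conditioning on the indicator of $\{X_0\in\mathbb B\}$ gives the reverse estimate

$$\frac d2\log(1+v/u^2)\le\log2+I(u)+\frac d{2u^2}\mathbb E\big[\|X_0\|^2;X_0\notin\mathbb B\big]=I(u)+o(d).$$

Therefore

$$\Gamma(\sigma,\tau)\longrightarrow\Big(1-\frac{\tau^2}{\sigma^2}\Big)\frac{v\sigma^2}{v+\sigma^2}\qquad(d\to\infty).$$

Letting $\tau,\varepsilon\to0$ makes the two bounds of Theorem 1 agree. □
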